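\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand\E{\mathbb{E}}
\newcommand\vmax{\overline{v}}
\newcommand\SPA{\mathrm{SPA}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\bZ{\mathbf{Z}}
\newcommand\ind{\mathbf{1}}
\begin{document}

\title{Minimax Optimality of the Second-Price Auction When Losses Are Measured in Units of Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller faces $n\geq 2$ bidders whose private values are iid with an unknown distribution of finite variance. She evaluates a mechanism by its worst-case revenue shortfall from a benchmark, per standard deviation of values. The benchmark is the mean value, Myerson's optimal revenue, or the full surplus. For each benchmark and every $n$, we prove that the second-price auction with reserve equal to the seller's valuation is exactly optimal among all dominant-strategy, ex post individually rational mechanisms, including randomized ones. No regularity is assumed. For the mean and the full surplus, every optimal mechanism coincides with this auction at almost all profiles of values above the seller's valuation. Consequently, no such mechanism can raise the auction's mean--variance revenue guarantee at one pair of moments without lowering it at another. If a bound on the standard deviation is known up to a factor $e^{\ell n}$, the optimal shortfall from the mean is exponentially small in $n$ for $\ell<1$ and of order $1/n$ for $\ell>1$.
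\end{abstract}

Keywords: Robust mechanism design; Second-price auction; Minimax regret; Detail-free mechanisms

JEL codes: D44, D82

\section{Introduction}

A second-price auction whose reserve equals the seller's own valuation $c$ can be run without any information about demand. Revenue-maximizing theory seldom recommends it. A Bayesian seller typically raises the reserve and may pool bids. A seller with a worst-case objective typically randomizes the reserve and may pool bids as well.

\cite{suz} found an exception. Suppose that values are iid and that the seller knows their mean $m$ and an upper bound $\sigma$ on their standard deviation. Then $c$ is a maxmin deterministic reserve for every number of bidders $n\geq2$. The resulting revenue guarantee is $m-\gamma_n\sigma$ when $\sigma$ is low, for a constant $\gamma_n$. He also showed that this auction is optimal among all mechanisms in the limit $n\to\infty$, and left open the comparison with other mechanisms for fixed $n$.

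His solution has a notable feature: the seller is given $m$ and $\sigma$ but uses neither. One auction delivers the guarantee $m-\gamma_n\sigma$ in all markets at once. Can another mechanism deliver more in all markets at once? This is the relevant question for an auction house or a public agency that fixes one set of rules for many different objects. The answer is not evident, since a mechanism can estimate the scale of values from some bids and use the estimate to price the other bidders.

We show that the answer is no, for every $n\geq2$. Call a mechanism \emph{truthful} if it is dominant-strategy incentive compatible and ex post individually rational. No truthful mechanism guarantees $m-\gamma\sigma$ under all distributions with $\gamma<\gamma_n$. Moreover, a truthful mechanism that guarantees $m-\gamma_n\sigma$ must be the second-price auction at almost every profile of values above $c$. Thus a single revenue inequality forces efficiency, symmetry and the absence of randomization at these profiles.

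The optimality of the auction does not depend on using the mean as the benchmark. The same auction minimizes worst-case regret per standard deviation, whether regret is measured against Myerson's optimal revenue or against the full surplus. With two bidders, for example, it earns within one standard deviation of Myerson's revenue under every distribution, and no truthful mechanism can promise a smaller multiple. Optimality also holds if the standard deviation is replaced by the distance from the mean to the top of the support. Non-truthful mechanisms do not help if the guarantee must hold for all beliefs of the bidders or, in bounded mechanisms, for all undominated strategies.

The proof has two steps. We first find the worst cases of the second-price auction. They have an atom at $c$ (possibly of size zero), and the remaining mass is shifted toward the top of the support. No single such distribution proves optimality, since a seller who knew it would set a higher reserve. In the second step Nature therefore keeps the shape and randomizes the scale. Additional bids then make it more likely that the highest bid is near the top of the support. As a result, the highest bidder's virtual value, averaged over scales, is both nonnegative and the largest, apart from a boundary effect at the smallest scales.

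Ignorance of the scale is essential. We do not identify the maxmin mechanism for one fixed pair $(m,\sigma)$, and for large $n$ it is not the second-price auction. We do quantify how much the seller must know to gain substantially. Suppose she knows $\sigma$ up to a factor $e^L$. She can then reduce her regret against Myerson's revenue by a fraction of at most $2/L$, whatever $n$ is. For the shortfall from the mean, the rate of convergence changes from exponential to $1/n$ as $L/n$ crosses one.

\subsection{Related literature}

The closest paper is \cite{suz}. For the mean benchmark, the two guarantees of the second-price auction and the distributions that attain them are his. Our derivation of these guarantees, and of those for the full surplus, follows the classical method of \cite{mor}. Our contributions are the matching bounds for all mechanisms, the uniqueness theorem, the sharp bound on the gap to Myerson's revenue, and the threshold at $L=n$.

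Several papers find exactly optimal mechanisms for iid values when the scale is known. With a known mean and upper bound, \cite{bt} show that a random reserve is maxmin for two bidders, and find the best random reserve for more bidders. \cite{abb1,abb2} minimize regret against the full surplus when the support is known, and obtain random reserves and pooling auctions. \cite{bctyz} let the seller know expected order statistics. The auction without a reserve is optimal in several of their environments, in each of which the seller's information directly gives its expected revenue or a lower bound on it.

The prior-independent literature leaves the scale unknown, restricts the shape, and maximizes the ratio to Myerson's revenue. \cite{ab} prove that the second-price auction is optimal for two bidders with a monotone hazard rate. For regular distributions it is not optimal \citep{fils}; see \cite{hjl} and the survey by \cite{har}. Our criterion is different, and allows any number of bidders and any shape. Reducing to scale-free mechanisms and letting Nature mix over scales are established ideas in that literature \citep{ab,hj}. What we add is a class of shapes for which such a mixture makes the efficient allocation optimal, and the observation that the relevant worst cases lie in this class or its closure.

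\cite{kikw} characterize the Vickrey auction under support information, with efficiency as one of the requirements. Here efficiency is a conclusion. \cite{blw} study mechanisms that are undominated scenario by scenario, whereas our Corollary~\ref{undom} compares guarantees. \cite{seg} approaches Myerson's revenue for a fixed distribution as $n$ grows, whereas we fix $n$ and take the worst distribution. Our treatment of non-truthful mechanisms uses constructions of \cite{ce} and \cite{yam}.

\subsection{Organization of the paper}

Section~\ref{model} presents the model. Section~\ref{main} proves optimality and uniqueness. Section~\ref{general} treats non-truthful mechanisms, and Section~\ref{partial} treats partial knowledge of the scale. Section~\ref{concl} lists open questions. The bound on the gap to Myerson's revenue is proved in the Appendix.

\section{The model}\label{model}

A seller values one object at $c\geq0$. There are $n\geq2$ risk-neutral bidders. Their private values are iid with cdf $F$ on $[0,\infty)$, which has mean $m(F)$ and finite standard deviation $\sigma(F)$. The top of the support is $\vmax(F)\leq\infty$. We write $v_{(j)}$ for the $j$th highest coordinate of a vector $v$.

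A direct mechanism $M$ consists of measurable winning probabilities $x_i(v)\geq0$, with $\sum_ix_i(v)\leq1$, and measurable expected payments $t_i(v)$. Let $U_i(v)=v_ix_i(v)-t_i(v)$. The mechanism is \emph{truthful} if reporting one's value is a dominant strategy and $U_i\geq0$ everywhere. In that case $x_i$ is nondecreasing in $v_i$ and
\begin{equation}\label{env}
U_i(v)=U_i(c,v_{-i})+\int_c^{v_i}x_i(u,v_{-i})\,du .
\end{equation}
Revenue includes the value of an unsold object:
\begin{equation}\label{rev}
R(M,F)=c+\E\sum_i\big[(v_i-c)x_i(v)-U_i(v)\big].
\end{equation}
We denote by $\SPA$ the second-price auction with reserve $c$, so that $R(\SPA,F)=\E\max\{c,v_{(2)}\}$.

The \emph{benchmark} $B(F)$ is one of
\[
B_0(F)=m(F),\qquad \OPT(F)=\sup_{M\text{ truthful}}R(M,F),\qquad B_1(F)=\E\max\{c,v_{(1)}\}.
\]
The \emph{dispersion} $D(F)$ is either $\sigma(F)$ or $\vmax(F)-m(F)$. The seller solves
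\begin{equation}\label{problem}
\inf_{M\text{ truthful}}\ \ \sup_{F:\ 0<D(F)<\infty}\ \frac{B(F)-R(M,F)}{D(F)} .
\end{equation}
The mechanism may depend on $n$ and $c$, but not on $F$.

We use two standard forms of the theorem of \cite{mye}; see \cite{book} and, for finite supports, \cite{elk}. First,
\begin{equation}\label{myerson}
\OPT(F)=c+n(n-1)\int_0^1\overline{P}(q)(1-q)^{n-2}\,dq,
\end{equation}
where $\overline P$ is the least nondecreasing concave majorant of $P(q)=q\,(F^{-1}(1-q)-c)^+$. Second, suppose that $c=0$ and $F$ has finite support. Then there are support points $p_1<\dots<p_J$ such that the following auction is optimal. Bids below $p_1$ are rejected. The object goes to a uniformly chosen bidder in the highest occupied interval among $[p_1,p_2),\dots,[p_J,\infty)$. Payments are given by \eqref{env} with $U_i(0,v_{-i})=0$.

\section{Unknown scale}\label{main}

\subsection{The result}

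For $\beta\in\{0,1\}$ define
\[
h_\beta(y)=ny^{n-1}-(n-1+\beta)y^n-(1-\beta)y,\qquad y_\beta=\frac{n(n-2)}{(n-1)(n-1+\beta)} .
\]
With the convention $0^0=1$, let
\begin{align*}
\alpha_{n,\beta}&=h_\beta'(y_\beta)=\frac{n}{n-1}\,y_\beta^{\,n-2}-(1-\beta),\\
\gamma_{n,\beta}&=\Big(\int_0^1h_\beta'(\max\{y,y_\beta\})^2\,dy\Big)^{1/2},\\
\rho_n&=\max_{y\in[0,1]}ny^{n-3/2}(1-y)^{1/2}=\frac{n}{\sqrt{2n-2}}\Big(1-\frac1{2n-2}\Big)^{n-3/2}.
\end{align*}
The constants $\alpha_{n,0}$ and $\gamma_{n,0}$ are the $\alpha_n$ and $\gamma_n$ of \cite{suz}.

\begin{theorem}[\textbf{Main result I}]\label{th1}
For every $n\geq2$, every $c\geq0$ and each of the six pairs $(B,D)$, the second-price auction with reserve $c$ solves problem \eqref{problem}. The value $K$ of the problem is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $D=\sigma$ & $D=\vmax-m$\\ \hline
Mean, $B_0$ & $\gamma_{n,0}$ & $\alpha_{n,0}$\\
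Myerson's revenue, $\OPT$ & $\rho_n$ & $\alpha_{n,1}$\\
Full surplus, $B_1$ & $\gamma_{n,1}$ & $\alpha_{n,1}$
\end{tabular}
\end{center}
\end{theorem}

\subsection{The proof}

\subsubsection{First step}

We bound the loss of the second-price auction and describe its worst cases.

\begin{lemma}\label{cs}
Let $f$ be Lipschitz on $[0,1]$ with $f(0)=f(1)=0$. Then
\[
\int_0^\infty f(F(v))\,dv\leq\|f'\|_2\,\sigma(F).
\]
Equality holds if $F^{-1}-m(F)$ is a positive multiple of $-f'$.
\end{lemma}

\begin{proof}
Write $f(F(v))=-\int_0^1f'(y)\ind\{y>F(v)\}\,dy$ and integrate over $v$. Since $\int_0^1 f'=0$, the result is $-\int_0^1f'(y)(F^{-1}(y)-m(F))\,dy$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The next bound must allow for any number of ironed intervals. Its proof is in the Appendix.

\begin{lemma}\label{gap}
If $c=0$, then $\OPT(F)-\E v_{(2)}\leq\rho_n\sigma(F)$ for every $F$.
\end{lemma}

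\begin{proposition}\label{upper}
In each of the six cases, $B(F)-R(\SPA,F)\leq K\,D(F)$ whenever $D(F)<\infty$.
\end{proposition}

\begin{proof}
Replace each value $v$ by $\max\{v,c\}$. This leaves $R(\SPA,F)$ unchanged, does not lower $B$, and does not raise $D$. After subtracting $c$ from all values, we may assume $c=0$.

The cdf of $v_{(2)}$ is $nF^{n-1}-(n-1)F^n$. Hence
\begin{equation}\label{hform}
B_\beta(F)-\E v_{(2)}=\int_0^\infty h_\beta(F(v))\,dv .
\end{equation}
The derivative of $h_\beta(y)/y$ is $y^{n-3}[n(n-2)-(n-1)(n-1+\beta)y]$. So this ratio is largest at $y_\beta$ (as a limit if $n=2$), where it equals $\alpha_{n,\beta}$. Thus \eqref{hform} is at most $\alpha_{n,\beta}\int_0^{\vmax}F(v)\,dv=\alpha_{n,\beta}(\vmax-m)$. Since $\OPT\leq B_1$, this proves the three bounds for $D=\vmax-m$.

Let $\hat h_\beta(y)$ equal $\alpha_{n,\beta}\,y$ for $y\leq y_\beta$ and $h_\beta(y)$ otherwise. Then $h_\beta\leq\hat h_\beta$ and $\|\hat h_\beta'\|_2=\gamma_{n,\beta}$. Lemma~\ref{cs} gives the bounds for $(B_\beta,\sigma)$. The remaining case is Lemma~\ref{gap}.
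\end{proof}

Call a random variable $Z\in[0,1]$ \emph{top-heavy} if it equals zero with some probability $1-q<1$ and otherwise has a positive density $g$ on $(0,1]$, of total mass $q$, such that
\[
z\,g(z)\text{ is nondecreasing.}
\]
Let $F_s$ be the distribution of $c+sZ$, for $s>0$. Both $B(F_s)-R(\SPA,F_s)$ and $D(F_s)$ are proportional to $s$. Denote their ratio by $K(Z)$.

\begin{lemma}\label{shapes}
In each of the six cases, the supremum of $K(Z)$ over top-heavy $Z$ equals $K$. For $(B,D)=(B_\beta,\sigma)$ it is attained by a top-heavy $Z$ such that $g$ is bounded away from zero and $z^{1-\eta}g(z)$ is nondecreasing for some $\eta>0$.
\end{lemma}

\begin{proof}
Consider first $(B_\beta,\sigma)$. The function
\[
-h_\beta''(y)=n(n-1)y^{n-3}\big[(n-1+\beta)y-(n-2)\big]
\]
is positive, nondecreasing and log-concave on $[y_\beta,1]$; for $n=2$ it is constant. Let $Z$ have the quantile function
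\[
Q(y)=\frac{h_\beta'(y_\beta)-\hat h_\beta'(y)}{h_\beta'(y_\beta)-h_\beta'(1)} .
\]
On $[0,\infty)$ the cdf of $Z$ takes values in $[y_\beta,1]$, where $h_\beta=\hat h_\beta$. The equality case of Lemma~\ref{cs} therefore gives $K(Z)=\gamma_{n,\beta}$.

For $y>y_\beta$ we have $g(Q(y))=1/Q'(y)\geq1/Q'(1)$. Put $\eta=Q'(y_\beta+)/Q'(1)\in(0,1]$. Because $Q''/Q'$ is nonincreasing,
\[
Q(y)\frac{Q''(y)}{Q'(y)}=\int_{y_\beta}^yQ'(u)\frac{Q''(y)}{Q'(y)}\,du\leq Q'(y)-Q'(y_\beta+)\leq(1-\eta)Q'(y).
\]
Thus $Q^{1-\eta}/Q'$ is nondecreasing, and so is $z^{1-\eta}g(z)$. In particular, $Z$ is top-heavy.

For the other four cases fix $q\in(0,1)$, let $y=1-q$, and take $g(z)=qkz^{k-1}$ with $k\to\infty$. These top-heavy variables converge in distribution to a Bernoulli variable. At $s=1$,
\[
B_\beta-R(\SPA,F_1)\to h_\beta(y),\qquad \vmax-m\to y,\qquad \sigma\to\sqrt{y(1-y)}.
\]
Also $B_1-\OPT\to0$, since a posted price slightly below $c+1$ extracts almost all the surplus in the limit. The suprema of $h_\beta(y)/y$ and $h_1(y)/\sqrt{y(1-y)}$ are $\alpha_{n,\beta}$ and $\rho_n$, respectively.
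\end{proof}

\subsubsection{Second step}

Fix a top-heavy $Z$ with cdf $G$, and let $\bZ=(Z_1,\dots,Z_n)$ consist of independent copies. We show that the gain of any mechanism over $\SPA$, averaged over a wide range of scales, is at most a vanishing term. From now on we write allocation rules as functions of the net values $w_i=v_i-c\geq0$.

Define the virtual value by $\varphi(0)=0$ and $\varphi(z)=z-(1-G(z))/g(z)$ for $z>0$. For any allocation rule $x$, monotone or not, put
\[
V(x,s)=\E\sum_ix_i(s\bZ)\varphi(Z_i).
\]
By Fubini's theorem, with $w=s\bZ$,
\begin{equation}\label{virtual}
\E\sum_i\Big[w_ix_i(w)-\int_0^{w_i}x_i(u,w_{-i})\,du\Big]=s\,V(x,s).
\end{equation}
Applied to the efficient rule, this gives $\E Z_{(2)}=\E\varphi(Z_{(1)})$. Call this number $S$. By \eqref{env} and \eqref{rev}, every truthful $M$ with allocation rule $x$ satisfies
\begin{equation}\label{RV}
R(M,F_s)\leq c+sV(x,s),\qquad\text{while}\qquad R(\SPA,F_s)=c+sS .
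\end{equation}

We use top-heaviness twice. First, it makes $\varphi(z)/z=1-(1-G(z))/(zg(z))$ nondecreasing. Hence $\varphi(Z_i)\leq\varphi(Z_{(1)})Z_i/Z_{(1)}$ whenever $\bZ\neq0$. Let
\[
\iota(w)=1-\frac{\sum_iw_ix_i(w)}{w_{(1)}}\in[0,1],\qquad \iota(0)=0,
\]
be the share of the gains from trade that $x$ forgoes. Then
\begin{equation}\label{ineff}
S-V(x,s)\geq\E\big[\varphi(Z_{(1)})\,\iota(s\bZ)\big].
\end{equation}
The right side can be negative, since $\varphi$ can be. This is how a seller who knows $s$ profits from inefficiency.

The second use comes from averaging over $s$. Write a nonzero $\bZ$ as $z\theta$, where $z=Z_{(1)}$. Almost surely, exactly one coordinate of $\theta$ equals one. By a change of variables, the law of $(z,\theta)$ on $\{\bZ\ne0\}$ is
\[
g(z)\,\omega_\theta(z)\,dz\,\mu(d\theta),\qquad\text{where}\quad\omega_\theta(z)=\prod_{j:\ 0<\theta_j<1}z\,g(z\theta_j).
\]
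Here $\mu$ is a sum over the position of the unit coordinate and the set $A$ of zero coordinates. Each term is $(1-q)^{|A|}$ times Lebesgue measure on the remaining coordinates. Top-heaviness implies that \emph{$\omega_\theta$ is nondecreasing}.

Let $\kappa\geq0$ be a bounded weight with $\int_0^\infty\kappa(s)\,ds/s<\infty$. Since $\varphi g$ is integrable, we may apply Fubini's theorem and substitute $u=sz$ to obtain
\begin{equation}\label{polar}
\int_0^\infty\E\big[\varphi(Z_{(1)})\iota(s\bZ)\big]\kappa(s)\frac{ds}{s}
=\iint\iota(u\theta)\,\Phi_\kappa(u,\theta)\,\frac{du}{u}\,\mu(d\theta),
\end{equation}
where
\[
\Phi_\kappa(u,\theta)=\int_0^1\varphi(z)g(z)\,\omega_\theta(z)\,\kappa(u/z)\,dz .
\]
This identity holds with any bounded measurable function in place of $\iota$. To sign $\Phi_\kappa$, note that $\varphi g$ is the derivative of $-z(1-G(z))$, which vanishes at $0$ and $1$. Thus, for every bounded nondecreasing $\psi$,
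\begin{equation}\label{parts}
\int_0^1\varphi(z)g(z)\psi(z)\,dz=\int_{(0,1)}z(1-G(z))\,d\psi(z)\geq0 .
\end{equation}

\begin{lemma}\label{average}
Let $0<s_0<s_1$ and $\kappa=\ind_{[s_0,s_1]}$. Then $\Phi_\kappa(u,\theta)\geq0$ for $u\geq s_0$, and every allocation rule $x$ satisfies
\[
\int_{s_0}^{s_1}\big(S-V(x,s)\big)\frac{ds}{s}\ \geq\ \iint_{u\geq s_0}\iota(u\theta)\Phi_\kappa(u,\theta)\frac{du}{u}\,\mu(d\theta)-nq\ \geq\ -nq .
\]
\end{lemma}

\begin{proof}
If $u\geq s_0$ and $z\leq1$, then $\kappa(u/z)=\ind\{z\geq u/s_1\}$. So $\omega_\theta(z)\kappa(u/z)$ is nondecreasing in $z$, and \eqref{parts} gives $\Phi_\kappa\geq0$.

Now integrate \eqref{ineff} and split $\iota$ according to whether $w_{(1)}\geq s_0$. By \eqref{polar}, the part with $w_{(1)}\geq s_0$ is the displayed double integral. The other part involves only $s_0\leq s<s_0/Z_{(1)}$. Let $\varphi^-$ be the negative part of $\varphi$. Since $\varphi^-g\leq1-G\leq q$, that part is at least
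\[
-\E\Big[\varphi^-(Z_{(1)})\ln\frac1{Z_{(1)}};\ \bZ\neq0\Big]\geq-n\int_0^1\varphi^-(z)g(z)\ln\frac1z\,dz\geq-nq. \qedhere
\]
\end{proof}

The bound $nq$ does not grow with the range of scales. By Lemma~\ref{average}, some $s\in[s_0,s_1]$ has $V(x,s)\leq S+nq/\ln(s_1/s_0)$. For a truthful $M$ and this $s$, \eqref{RV} gives
\begin{equation}\label{window}
\frac{B(F_s)-R(M,F_s)}{D(F_s)}\geq K(Z)-\frac{nq}{D(F_1)\ln(s_1/s_0)} .
\end{equation}
Let $s_1/s_0\to\infty$ and take the supremum over $Z$. By Lemma~\ref{shapes}, the worst-case ratio of $M$ is at least $K$. Together with Proposition~\ref{upper}, this proves Theorem~\ref{th1}.\qed

\medskip
The argument works with $s_1$ fixed and $s_0\to0$. So the theorem remains true if values are known to lie below some given bound greater than $c$.

\subsection{Uniqueness}

\begin{theorem}[\textbf{Main result II}]\label{th2}
Let $n\geq2$ and $\beta\in\{0,1\}$. Suppose that a truthful mechanism $M$ satisfies
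\begin{equation}\label{hyp}
R(M,F)\geq B_\beta(F)-\gamma_{n,\beta}\,\sigma(F)
\end{equation}
for every absolutely continuous $F$ with bounded support in $[c,\infty)$. Then $M$ has the allocation and the expected payments of the second-price auction at Lebesgue-almost every profile in $(c,\infty)^n$.
\end{theorem}

Lemma~\ref{average} leaves room for a bounded total gain, which we must now rule out. Such a gain could come from charging a high price when all other bids equal $c$. To prevent this, Nature spreads the atom at $c$ over a short interval. A high price against that interval makes the mechanism inefficient at very small scales, where \eqref{hyp} must hold too.

\begin{proof}
Write $\gamma=\gamma_{n,\beta}$. Take $Z$ and $\eta$ from the second part of Lemma~\ref{shapes}, so that $B_\beta(F_s)-\gamma\sigma(F_s)=c+sS$.

\medskip\noindent\emph{Spreading the atom.} Let $Y_1,\dots,Y_n$ be uniform on $(0,1)$, independent of each other and of $\bZ$. Given $\delta>0$ and $w\geq0$, put $W_i=\delta+w_i$ if $w_i>0$ and $W_i=\delta Y_i$ if $w_i=0$. Define the allocation rule $x^\delta(w)=\E_Y\,x(W)$, and let $\iota^\delta$ be its forgone share of the gains from trade. Let $F_{s,\delta}$ be the distribution of $c+W_i$ when $w=s\bZ$. It is absolutely continuous and has bounded support.

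Since $0\leq W_i-w_i\leq\delta$, we have $B_\beta(F_{s,\delta})\geq B_\beta(F_s)$ and $\sigma(F_{s,\delta})\leq\sigma(F_s)+\delta$. Hence
\begin{equation}\label{low}
R(M,F_{s,\delta})\geq c+sS-\gamma\delta .
\end{equation}
By \eqref{env}, bidder $i$'s term in \eqref{rev} is at most
\[
\delta x_i(W)+w_ix_i(W)-\int_0^{w_i}x_i(\delta+u,W_{-i})\,du .
\]
Summing and using \eqref{virtual}, we get $R(M,F_{s,\delta})\leq c+\delta+sV(x^\delta,s)$. Therefore
\begin{equation}\label{near}
S-V(x^\delta,s)\leq(1+\gamma)\delta/s\qquad\text{for all }s>0.
\end{equation}
On $(0,\infty)^n$, the rule $x^\delta$ is a translate of $x$. Translation is continuous in $L^1_{\mathrm{loc}}$, so $\iota^\delta\to\iota$ almost everywhere on $(0,\infty)^n$ along some sequence $\delta\to0$. All limits in $\delta$ below are along this sequence. On this orthant, the measure $u^{-1}du\,\mu(d\theta)$ is $w_{(1)}^{-n}dw$, where $w=u\theta$.

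\medskip\noindent\emph{Efficiency at small scales.} Apply Lemma~\ref{average} to $x^\delta$ with $s_0<1$ and $s_1=4$. Suppose that $s_0\leq u\leq1$ and all coordinates of $\theta$ are positive. Then $z^{-\eta}\omega_\theta(z)$ is nondecreasing, so
\[
\omega_\theta(1/2)-\omega_\theta(1/4)\geq(2^\eta-1)\big(\tfrac14\inf g\big)^{n-1}.
\]
By \eqref{parts}, $\Phi_\kappa(u,\theta)\geq C$ for a constant $C>0$ that does not depend on $s_0$, $u$ or $\theta$. Lemma~\ref{average} and \eqref{near} yield
\[
C\int_{(0,1)^n\cap\{w_{(1)}\geq s_0\}}\iota^\delta(w)\,w_{(1)}^{-n}\,dw\leq nq+(1+\gamma)\delta/s_0 .
\]
Let $\delta\to0$, using Fatou's lemma, and then let $s_0\to0$. We obtain $\int_{(0,1)^n}\iota(w)w_{(1)}^{-n}dw<\infty$.

It follows that the average of $\iota$ over the box $\{2\delta<w_i<3\delta,\ 0<w_j<\delta\text{ for }j\neq i\}$ tends to zero with $\delta$. On this box $\iota\geq(1-x_i)/2$. Since $x_i$ is nondecreasing in $w_i$, we conclude that $\E\,x_i(3\delta,\delta Y_{-i})\to1$. Using monotonicity again,
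\begin{equation}\label{axis}
\iota^\delta(w)\to0\quad\text{whenever $w$ has exactly one positive coordinate.}
\end{equation}

\medskip\noindent\emph{Efficiency at all scales.} Fix any $s_1>0$, and now take $\kappa(s)=s^\eta\ind\{s\leq s_1\}$. If $\theta$ has at least two positive coordinates, then
\[
\omega_\theta(z)\kappa(u/z)=u^\eta z^{-\eta}\omega_\theta(z)\ind\{z\geq u/s_1\}
\]
is nondecreasing in $z$. By \eqref{parts}, $\Phi_\kappa(u,\theta)\geq0$ for such $\theta$, with strict inequality if $u<s_1$.

Apply \eqref{polar} to $\iota^\delta$. By \eqref{ineff} and \eqref{near}, the expectation on the left is at most $\min\{(1+\gamma)\delta/s,\ \E|\varphi(Z_{(1)})|\}$. So the left side has a nonpositive upper limit as $\delta\to0$. The contribution of profiles with exactly one positive coordinate tends to zero, by \eqref{axis} and dominated convergence. All other contributions on the right are nonnegative. Fatou's lemma now gives $\iota=0$ almost everywhere on $(0,s_1)^n$. Since $s_1$ is arbitrary, the highest bidder wins with probability one at almost every $v\in(c,\infty)^n$.

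\medskip\noindent\emph{Payments.} By \eqref{env}, at almost every such profile bidder $i$ pays what he would pay in $\SPA$, less $U_i(c,v_{-i})\geq0$. We have $R(\SPA,F_{s,\delta})\leq c+sS+\delta$. Hence \eqref{low} implies that $\E\,U_i(c,v_{-i})\leq(1+\gamma)\delta$ under $F_{s,\delta}$. The density of $F_{s,\delta}$ is at least $s^{-1}\inf g$ on $(c+\delta,c+s)$. Letting $\delta\to0$ shows that $U_i(c,\cdot)=0$ almost everywhere on $(c,c+s)^{n-1}$, for every $s$.
\end{proof}

Theorem~\ref{th2} has a consequence for the maxmin criterion itself. Define the guarantee
\[
\underline R(M;m,\sigma)=\inf\{R(M,F):\ m(F)=m,\ \sigma(F)\leq\sigma\}.
\]

\begin{corollary}\label{undom}
Let $M$ be truthful. If $\underline R(M;m,\sigma)\geq\underline R(\SPA;m,\sigma)$ for all $m>c$ and $\sigma>0$, then equality holds for all $m>c$ and $\sigma>0$.
\end{corollary}

\begin{proof}
By Proposition~\ref{upper}, $M$ satisfies \eqref{hyp} with $\beta=0$. By Theorem~\ref{th2}, $M$ and $\SPA$ earn the same under every absolutely continuous distribution on $(c,\infty)$. It remains to check that feasible distributions of this kind approach $\underline R(\SPA;m,\sigma)$.

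Given a feasible value $v$, let $v'=c+(m-c)(v-c)^+/\E(v-c)^+$. This preserves the mean and raises neither the variance nor the revenue of $\SPA$. Let $\xi$ be independent of $v'$ and uniform on a short interval centered at $m$. Then $(1-\varepsilon)v'+\varepsilon\xi$ is feasible, absolutely continuous and above $c$. It converges to $v'$ in $L^1$ as $\varepsilon\to0$, so the revenue of $\SPA$ converges as well.
\end{proof}

\subsection{Example: $n=2$}

With two bidders and $D=\sigma$, the three constants are $\gamma_{2,0}=1/\sqrt3$, $\rho_2=1$ and $\gamma_{2,1}=2/\sqrt3$. Let $c=0$. For the mean and the full surplus, $F_s$ is uniform on $[0,s]$. A seller who knew $s$ would set the reserve $s/2$ and earn $5s/12$ rather than $s/3$.

Suppose instead that she evaluates revenue per unit of $s$ with the weight $ds/s$. Since $\omega_\theta(z)=z$, the ratio $z=v_{(1)}/s$ has conditional density $2z$ on $(0,1)$, whatever the two bids are. The highest bidder's average virtual value is then $\int_0^1(2z-1)2z\,dz=1/3>0$, and the other bidder's is smaller. So she prefers to sell to the highest bidder at every profile.

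\section{Non-truthful mechanisms}\label{general}

A general mechanism gives each bidder a set of messages, and maps message profiles to winning probabilities and payments. We require that each bidder have a message that secures a nonnegative payoff. Following \cite{jac}, call the mechanism \emph{bounded} if, for every value, each weakly dominated message is weakly dominated by an undominated one. All finite mechanisms are bounded.

\begin{proposition}\label{all}
Fix one of the six pairs $(B,D)$ and $\varepsilon>0$. There exist a finite set of values, a family $\mathcal F$ of nondegenerate distributions on it, and for each bidder and value a belief about the other values, with the following properties.
\begin{enumerate}
\item In any general mechanism, every Bayesian equilibrium under these beliefs with finite expected payments earns at most $B(F)-(K-\varepsilon)D(F)$ for some $F\in\mathcal F$.
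\item In any bounded mechanism, the same is true of some profile of undominated strategies.
\end{enumerate}
\end{proposition}

The beliefs in part 1 need not be correct or come from a common prior. The proposition does not cover a seller who can count on the bidders knowing $F$.

\begin{proof}
Choose a top-heavy $Z$ and $s_1>s_0=1$ such that the right side of \eqref{window} exceeds $K-\varepsilon/2$. For $\zeta>0$, let $F_s^\zeta$ be the distribution of $c+\zeta\lfloor sZ/\zeta\rfloor$, and let $\mathcal F=\{F_s^\zeta:1\leq s\leq s_1\}$. Rounding changes $B$ and $D$ by $O(\zeta)$, uniformly in $s$; for $\OPT$ this follows from \eqref{myerson}.

Index the value $c+k\zeta$ by $k$. Let $\Pi=\int_1^{s_1}(F_s^\zeta)^{\otimes n}s^{-2}ds$, and keep only the values that have positive mass. As in \cite{ce}, give type $k$ of bidder $i$ the belief proportional to $\Pi(k_i\geq k,\,k_{-i})$. Let $x_i$ and $U_i$ be the winning probability and payoff that the strategies induce at each profile of types. In equilibrium, type $0$ obtains a nonnegative expected payoff, and type $k\geq1$ does not gain by imitating type $k-1$. Thus $\sum_{k_{-i}}\Pi(k_{-i})U_i(0,k_{-i})\geq0$ and
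\[
\sum_{k_{-i}}\Pi(k_i\geq k,\,k_{-i})\big[U_i(k,k_{-i})-U_i(k-1,k_{-i})-\zeta x_i(k-1,k_{-i})\big]\geq0 .
\]

For part 2, choose messages inductively, as in \cite{yam}. Type $0$ sends an undominated message that is always at least as good as the secure one. Type $k$ sends an undominated message that is always at least as good for him as the message of type $k-1$. The same inequalities then hold term by term.

In both cases, summing over $k$ gives $\int U_i\,d\Pi\geq\int\zeta\sum_{l<k_i}x_i(l,k_{-i})\,d\Pi$. Extend the allocation by $\tilde x(w)=x(\lfloor w/\zeta\rfloor)$. If $\lfloor w/\zeta\rfloor=(k_i,k_{-i})$, then
\[
w_i\tilde x_i(w)-\int_0^{w_i}\tilde x_i(u,w_{-i})\,du=\zeta k_i\,x_i(k_i,k_{-i})-\zeta\sum_{l<k_i}x_i(l,k_{-i}).
\]
Let $R_s$ be the revenue under $F_s^\zeta$. By \eqref{rev}, \eqref{virtual} and Lemma~\ref{average},
\[
\int_1^{s_1}(R_s-c)\frac{ds}{s^2}\leq\int_1^{s_1}V(\tilde x,s)\frac{ds}{s}\leq S\ln s_1+nq .
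\]
Hence $R_s\leq c+s(S+nq/\ln s_1)$ for some $s$. This proves the claim once $\zeta$ is small enough, and the choice of $\zeta$ does not depend on the mechanism.
\end{proof}

\section{Partial knowledge of the scale}\label{partial}

\subsection{The result}

Suppose that the mechanism needs to perform well only when the bound $\sigma$ on the standard deviation lies in a given range. Choosing units, let the range be $[1,e^L]$ with $L\geq0$. The mean remains unrestricted. Define
\[
\Gamma_n(L)=\inf_{M\text{ truthful}}\ \sup_{1\leq\sigma\leq e^L}\ \sup_{F:\ \sigma(F)\leq\sigma}\frac{B(F)-R(M,F)}{\sigma}.
\]

\begin{theorem}\label{th3}
Let $n\geq2$.
\begin{enumerate}
\item If $B=\OPT$ and $L>0$, then $(1-2/L)\rho_n\leq\Gamma_n(L)\leq\rho_n$.
\item If $B$ is the mean and $L>n$, then $\frac1{2n}(1-n/L)^{3/2}\leq\Gamma_n(L)\leq\gamma_{n,0}$.
\item If $B$ is the mean and $L\leq n$, then $e^{-3}n^{-5/2}e^{-(n-L)/2}\leq\Gamma_n(L)\leq4e^{-(n-L)/2}$.
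\end{enumerate}
\end{theorem}

\cite{suz} shows that $\gamma_{n,0}=\Theta(1/n)$. Let $L=\ell n$. For $\ell>1$, no truthful mechanism improves on this rate. For $\ell<1$, the optimal shortfall from the mean is $e^{-(1-\ell)n/2}$ up to a polynomial factor.

\subsection{The proof}

The upper bounds in parts 1 and 2 follow from Proposition~\ref{upper}. For the lower bound in part 1, use \eqref{window} with the range of $s$ for which $\sigma(F_s)\in[1,e^L]$. Take the nearly binary shapes of Lemma~\ref{shapes} with $q=1/(2n-2)$. In the limit,
\[
\Gamma_n(L)\geq\rho_n-\frac nL\sqrt{\frac q{1-q}}=\rho_n\Big(1-\frac{1}{L(1-q)^{n-1}}\Big)\geq\rho_n\Big(1-\frac2L\Big).
\]

\subsubsection{Lower bounds for the mean}

Suppose that a truthful $M$ achieves a ratio of at most $\varepsilon>0$. Let $X_i(d)$ be bidder $i$'s winning probability when he bids $c+d$ and all others bid $c$. Put
\[
\tau(d)=\sum_i\Big[d\,X_i(d)-\int_0^dX_i(u)\,du\Big]\geq0 .
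\]
The function $\tau(d)/d^2$ is almost everywhere the derivative of $\sum_id^{-1}\int_0^dX_i(u)\,du\in[0,n]$. So its integral over $(0,\infty)$ is at most $n$.

Let each value be $c+d$ with probability $q$ and $c$ otherwise. Revenue is then at most $c+q\tau(d)+n^2q^2d/2$, and the mean is $c+qd$. Therefore
\begin{equation}\label{binary}
\frac{\tau(d)}d\geq1-\frac{n^2q}2-\frac{\varepsilon\sigma}{qd}\qquad\text{whenever }\max\{1,d\sqrt q\}\leq\sigma\leq e^L .
\end{equation}

For part 2, take $q=2(1-n/L)/(3n^2)$ and $\sigma=d\sqrt q$. Integrate \eqref{binary} with respect to $\ln d$ over the admissible interval, which has length $L$. This gives $n\geq L(1-n^2q/2-\varepsilon/\sqrt q)$. Hence $\varepsilon\geq(2/3)^{3/2}(1-n/L)^{3/2}/n$, and $(2/3)^{3/2}>1/2$.

For part 3, we may assume $\varepsilon\leq n^{-5/2}/2$, since otherwise the bound holds. Take $q=\min\{n^{-3},e^{2L}/d^2\}$ and $\sigma=\max\{1,d\sqrt q\}$. Then $\sigma/(qd)\leq n^3/d+n^{3/2}+de^{-L}$. With $d_0=\varepsilon n^3$ and $d_1=e^L/\varepsilon>d_0$, inequality \eqref{binary} gives
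\[
\frac{\tau(d)}d\geq1-\frac1n-\frac{d_0}d-\frac d{d_1}.
\]
Integrating with respect to $\ln d$ over $[d_0,d_1]$ yields $\ln(d_1/d_0)\leq n(n+2)/(n-1)\leq n+6$. Thus $\varepsilon\geq e^{-3}n^{-3/2}e^{-(n-L)/2}$, which suffices.

\subsubsection{A mechanism that uses the scale}

It remains to prove the upper bound in part 3. For $n=2$ it follows from $\gamma_{2,0}<4/e$. For $n\geq3$ we combine a pooling auction in the spirit of \cite{abb2} with a log-uniform price as in \cite{car}. Let
\[
\Lambda=\sum_{j=2}^{n-1}\Big(1-\frac1j\Big)\geq n-2-\ln n,
\]
and fix $\delta>0$. The object is always sold, and ties are broken by index. With probability $2/n$, run the second-price auction without a reserve. Otherwise draw $j$ uniformly from $\{2,\dots,n-1\}$, draw $d$ with density $1/(\Lambda d)$ on $[\delta,\delta e^\Lambda]$, and set $p=v_{(j+1)}$. If $v_{(1)}>p+d$, the highest bidder wins. If not, each of the $j$ highest bidders wins with probability $1/j$.

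A bidder cannot affect $p$ while he remains among the $j$ highest, so the rule is monotone. Charge the payments that make it truthful and give a bidder with value zero a payoff of zero. Revenue is then at least $p$. If $v_{(2)}\leq p+d<v_{(1)}$, it equals $p+(1-1/j)d$. Let $r=v_{(1)}-v_{(n)}$. Averaged over $d$, revenue given $j$ is at least
\[
v_{(j+1)}+\frac{1-1/j}{\Lambda}\Big[v_{(1)}-v_{(2)}-\delta-(r-\delta e^\Lambda)^+\Big].
\]
Each $j$ has probability $1/n$. Adding the second-price term $2v_{(2)}/n$, we find that revenue at every profile is at least
\[
\frac1n\sum_iv_i-\frac\delta n-\frac{(r-\delta e^\Lambda)^+}{n}.
\]
Now $(r-b)^+\leq r^2/(4b)$ for $b>0$, and $r^2\leq2\sum_i(v_i-m)^2$. If $\sigma(F)\leq\sigma$ and $1\leq\sigma\leq e^L$, it follows that
\[
\frac{m(F)-R(M,F)}\sigma\leq\frac\delta n+\frac{e^{L-\Lambda}}{2\delta}.
\]
The best $\delta$ makes the right side equal to $\sqrt{2e^{L-\Lambda}/n}\leq\sqrt2\,e\cdot e^{-(n-L)/2}$. Since $\sqrt2\,e<4$, the proof of Theorem~\ref{th3} is complete.\qed

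\section{Conclusion}\label{concl}

When iid values have an unknown distribution and losses are measured in units of dispersion, a seller can do no better than a second-price auction with the reserve at her own valuation. This holds for every $n\geq2$ and for each of three benchmarks. Several questions remain.
\begin{itemize}
\item \textbf{Uniqueness for the other criteria.} Theorem~\ref{th2} covers two of the six cases. In the other four, the worst cases we use are binary in the limit, and we do not know the full set of optimal mechanisms.
\item \textbf{Other measures of dispersion.} The second step applies whenever the benchmark net of $c$ and the dispersion are both proportional to the scale. It proves optimality if top-heavy distributions approach the worst case of the second-price auction. It would be useful to know which criteria have this property.
\item \textbf{A finite range of scales.} Theorem~\ref{th3} locates the threshold at $L=n$, but gives neither the exact value $\Gamma_n(L)$ nor a mechanism that attains it.
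\end{itemize}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{gap}]
It suffices to treat finitely supported $F$. Indeed, replace $v$ by $\min\{k,\lfloor kv\rfloor/k\}$ and let $k\to\infty$. The values converge in $L^2$, so $\sigma$ and $\E v_{(2)}$ converge. The function $P$ in \eqref{myerson} changes uniformly by at most $1/k+\sup_{p\geq k}p\Pr(v\geq p)\to0$, so $\OPT$ converges too.

\medskip\noindent\emph{The gap as an integral.} Let $p_1<\dots<p_J$ be the thresholds of the optimal auction described in Section~\ref{model}. Put $\pi_j=\Pr(v<p_j)$, $\pi_{J+1}=1$ and $p_0=\pi_0=X_0=0$. A bidder in the $j$th interval wins with probability
\[
X_j=\frac{\pi_{j+1}^n-\pi_j^n}{n(\pi_{j+1}-\pi_j)}\in[\pi_j^{n-1},\pi_{j+1}^{n-1}].
\]
Summation by parts gives
\[
\OPT=\sum_{j=1}^Jn(1-\pi_j)p_j(X_j-X_{j-1})=\sum_{j=1}^J(p_j-p_{j-1})\big[1-\pi_j^n-n(1-\pi_j)X_{j-1}\big].
\]
Define $b_j=n(\pi_j^{n-1}-X_{j-1})$. Then $0\leq b_j\leq n(\pi_j^{n-1}-\pi_{j-1}^{n-1})$, so
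\begin{equation}\label{budget}
b_1+\dots+b_j\leq n\pi_j^{n-1}.
\end{equation}
Let $H(y)=ny^{n-1}-(n-1)y^n$, so that $\E v_{(2)}=\int_0^\infty(1-H(F(v)))\,dv$. Then $\OPT-\E v_{(2)}=\int_0^\infty I(v)\,dv$, where $I(v)\leq0$ for $v\geq p_J$ and
\[
I(v)=(1-\pi_j)b_j-\big[H(\pi_j)-H(F(v))\big]\qquad\text{for }v\in[p_{j-1},p_j).
\]
On this interval $y=F(v)\leq\pi_j$. If $b_j=0$, then $I(v)\leq0$. Otherwise $\pi_j>0$. Since $H'(u)=n(n-1)u^{n-2}(1-u)$,
\[
H(\pi_j)-H(y)\geq n(1-\pi_j)(\pi_j^{n-1}-y^{n-1})\geq(1-\pi_j)\,b_j\,(1-y/\pi_j).
\]
Hence $I(v)\leq b_jT_{\pi_j}(F(v))$, where $T_\pi$ is the tent function
\[
T_\pi(y)=\min\{y(1-\pi)/\pi,\ 1-y\}.
\]

\medskip\noindent\emph{A common majorant.} If all $b_j$ are zero, we are done. Otherwise list, in order, the indices at which $b_j$ is positive and exceeds all earlier terms. Let $a_1<\dots<a_N$ be the corresponding values of $b_j$, and $\hat\pi_1<\dots<\hat\pi_N$ the corresponding values of $\pi_j$. With $a_0=0$, define
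\[
f=\sum_{l=1}^N(a_l-a_{l-1})\,T_{\hat\pi_l}\geq0 .
\]
Since $T_\pi$ is nonincreasing in $\pi$, we have $f\geq b_jT_{\pi_j}$ whenever $b_j>0$. Thus $I(v)\leq f(F(v))$ for all $v$. By Lemma~\ref{cs}, it remains to show that $\|f'\|_2\leq\rho_n$.

For $\pi\leq\tilde\pi$, direct integration gives $\int_0^1T_\pi'T_{\tilde\pi}'=1/\tilde\pi-1$. Therefore
\[
\|f'\|_2^2=\sum_{l=1}^N\frac{a_l^2-a_{l-1}^2}{\hat\pi_l}-a_N^2 .
\]
Put $\lambda=1/(n-1)\in(0,1]$. By \eqref{budget}, $1/\hat\pi_l\leq n^\lambda(a_l+a_{l-1})^{-\lambda}$. For $r\in[0,1)$ we have
\[
(1-r^2)(1+r)^{-\lambda}+r^{2-\lambda}\leq1,
\]
because the left side is convex in $\lambda$ and equals one at $\lambda=0$ and $\lambda=1$. Taking $r=a_{l-1}/a_l$, we obtain
\[
\frac{a_l^2-a_{l-1}^2}{\hat\pi_l}\leq n^\lambda\big(a_l^{2-\lambda}-a_{l-1}^{2-\lambda}\big).
\]
The sum now telescopes. By \eqref{budget} we may write $a_N=ny^{n-1}$ with $y\in(0,1)$, and then
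\[
\|f'\|_2^2\leq n^\lambda a_N^{2-\lambda}-a_N^2=n^2y^{2n-3}(1-y)\leq\rho_n^2. \qedhere
\]
\end{proof}

\end{document}
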